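# How Much Degeneracy Survives a Bounded Perturbation of a Unit-Weight $l_p$ Location Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Projected Newton methods for minisum multifacility location treat a term as active when its value is at most a tolerance $\varepsilon$, and they resolve dependence among the active terms by perturbing the data. This paper determines how much a perturbation of a given size can achieve. We consider the planar problem with $n$ new facilities, at most $n$ existing facilities and all weights equal to one. The constant part of each term may be moved by at most $K\varepsilon$.

If $K=n^{\theta}$ with $\theta>1/2$ fixed, then every such perturbation leaves a point at which at least $(1-o(1))\,n/(2\theta-1)$ active terms are dependent. A random perturbation matches this bound. More generally, the least attainable worst-case number of dependent terms is asymptotic to $n\log n/\log(K^2/n)$ whenever $K\ge n^{1/2+\eta}$ for a fixed $\eta>0$ and $\log\log K=o(\log n)$. The proof rests on a sharp density theorem for transversals in lifts of complete graphs.

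Using results of Kane, Lovett and Rao, we also show that the size needed to remove degeneracy at every point is $K=2^{\Theta(n)}$.

**Key Words:** multifacility location problem, degeneracy, perturbation, active set methods, graph lifts

## 1. Introduction

Our subject is the extent to which degeneracy can be removed from a location problem by changing its data. Throughout, the facilities lie in the plane and all weights equal one. The problem is to minimize

$$f(x)=\sum_{1\le j<k\le n}\|x_j-x_k\|_p+\sum_{j=1}^n\sum_{i=1}^m\|x_j-y_i\|_p, \tag{P1}$$

where $1\le p\le\infty$ and

- $n\triangleq$ the number of new facilities,
- $m\triangleq$ the number of existing facilities, with $1\le m\le n$,
- $x_j\triangleq$ the unknown position in $\mathbb R^2$ of new facility $j$,
- $y_i\triangleq$ the given position in $\mathbb R^2$ of existing facility $i$.

Second-order active set methods for such problems were developed by Calamai and Conn [2,3] and Overton [13]. The method of [3] holds fixed every term whose value is at most $\varepsilon$. Its global convergence theorem allows any starting point, but assumes that these terms are linearly independent at every iterate.

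Dax [6] deals with dependence through a constrained least-squares problem. The other remedy, which in linear programming goes back to Charnes [4], is perturbation. Random perturbations are used in [2]. In [3] they are replaced by a structured choice that separates the offending terms along one search line [3, Theorem 7.1]. One may ask whether a better choice of moderate size could separate the terms everywhere, and so guarantee the independence assumption.

We show that it cannot, and we find how much dependence must remain. Let $D(K)$ be the number of dependent active terms at the worst point, for the best perturbation of size at most $K\varepsilon$. If $K\ge n^{1/2+\eta}$ for a fixed $\eta>0$, and $\log\log K=o(\log n)$, then

$$D(K)=(1+o(1))\,\frac{n\log n}{\log(K^2/n)}. \tag{1.1}$$

Independent uniform perturbations attain this value, so in this range no structured scheme improves on them even by a constant factor. Formula (1.1) gives the right order up to $\log K=n^{1/2-\eta}$. These statements concern the worst point. We do not claim that a particular run of an algorithm visits it.

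The closest earlier work is combinatorial. Kane, Lovett and Rao [11] proved that labeling a complete bipartite graph without a zero-sum cycle requires an exponentially large group, and Coregliano and Jeronimo [5] improved the base. As §8 shows, this settles the order of $\log K$ at which $D(K)$ vanishes. For polynomial $K$ it gives a lower bound of order only $n/\log n$.

Janzer, Sudakov and Tomon [10] used the balanced trees of Bukh and Conlon [1] to settle a conjecture of Feige and Wagner on small dense subgraphs. Applied to the graph of possible facility positions, their theorem gives a subgraph of the density that (1.1) requires. That subgraph, however, may put one facility in several places. Janzer's method of counting conflict-free cycles [8] avoids such repetitions, and it yields the sharp constant when $K^2$ is slightly below an integer power of $n$. The main new step here, in §6, obtains the sharp constant for every real exponent greater than one.

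## 2. Problem Formulation and the Degree of Degeneracy

As in [3], index the terms of P1 by $l\in M$ and write them as $\|A_l^Tx-b_l\|_p$. Here $A_l^Tx$ is $x_j-x_k$ or $x_j$, and $b_l$ is correspondingly $0$ or $y_i$. Note that $|M|\le 2n^2$.

A *perturbation of size $K$* is a family $\zeta=(\zeta_l)$ of vectors with $\|\zeta_l\|_p\le K\varepsilon$. It replaces $b_l$ by $b_l+\zeta_l$, and the active set becomes

$$M_\varepsilon(x)=\{\,l\in M \mid \|A_l^Tx-b_l-\zeta_l\|_p\le\varepsilon\,\}.$$

Regard the terms as edges of a multigraph with one vertex for each new facility and one *ground* vertex for all the existing facilities. A family of matrices $A_l$ is independent exactly when its edges form a forest. Let $\overline M_\varepsilon(x)$ be a spanning forest of $M_\varepsilon(x)$. The *degree of degeneracy* at $x$ is $|M_\varepsilon(x)|-|\overline M_\varepsilon(x)|$. Define

$$\Delta(\zeta)=\max_x\,\bigl(|M_\varepsilon(x)|-|\overline M_\varepsilon(x)|\bigr),\qquad D(K)=\min\{\Delta(\zeta)\mid \zeta\text{ has size }K\}.$$

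By scaling we take $\varepsilon=1$ in all proofs. Logarithms are natural unless a base is shown. All estimates are uniform in $p$, $m$ and the $y_i$.

## 3. Random Perturbations

The upper bound in (1.1) comes from a direct count.

**Theorem 3.1.** *Assume that*

(1) *$K^2=n^\alpha$, where $\alpha>1$ may depend on $n$, and*

(2) *the $\zeta_l$ are independent and uniform on the $l_p$ ball of radius $K\varepsilon$.*

*Then, for each fixed $\delta>0$, the probability that $\Delta(\zeta)<(1+\delta)n/(\alpha-1)$ tends to one as $n\to\infty$.*

**Proof.** Suppose the degree of degeneracy at $x$ is at least $k\ge1$. Then $M_\varepsilon(x)$ contains a forest $F$ and a set $H$ of $k$ other edges, each of which closes a cycle with $F$.

Let $\hat x$ and $\hat b_l$ be the nearest integer vectors to $x$ and $b_l+\zeta_l$. Every active term satisfies

$$\|A_l^T\hat x-b_l-\zeta_l\|_\infty\le2,\qquad A_l^T\hat x-\hat b_l\in\{-2,\dots,2\}^2. \tag{3.1}$$

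There are at most $\sum_{i\le n}\binom{2n^2}{i}\le(6n)^n$ choices for $F$. There are at most $25^n$ choices for the vectors $A_l^T\hat x-\hat b_l$, $l\in F$, and at most $(6n^2/k)^k$ choices for $H$.

Fix these choices and condition on the $\zeta_l$, $l\in F$. For $l\in H$, the vector $A_l^T\hat x$ is now determined, since it is a signed sum along a path of $F$. By (3.1), $\zeta_l$ must fall in a prescribed square of area 16. The ball has area at least $2K^2$. Therefore

$$\Pr[\Delta(\zeta)\ge k]\le(150n)^n\Bigl(\frac{48n^2}{kK^2}\Bigr)^k. \tag{3.2}$$

For $k=\lceil(1+\delta)n/(\alpha-1)\rceil$ we have

$$\log\frac{kK^2}{48n^2}\ge(\alpha-1)\log n-\log\bigl(48(\alpha-1)\bigr)\ge(\alpha-1)(\log n-48).$$

For large $n$, the logarithm of the right side of (3.2) is thus at most $n\log(150n)-(1+\delta)n(\log n-48)$, which tends to $-\infty$. ▪

## 4. Motivation and Theory

For a lower bound we must give each facility one position so that many prescribed differences are realized. The following language describes this task.

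A *$Q$-lift of order $n$* is a graph whose vertices are divided into $n$ *fibres* of size $Q$, with no edges inside a fibre and a perfect matching between any two fibres. A *transversal* is a vertex set that meets each fibre at most once. The *density* of a lift is the maximum of $e(U)/|U|$ over nonempty transversals $U$, where $e(U)$ is the number of edges inside $U$.

The next lemma converts density into degeneracy.

**Lemma 4.1.** *Assume that*

(1) *$K\ge1$, $\sigma>0$, $0<\delta<1$, and $P\ge4K$ is an integer, and*

(2) *every $P^2$-lift of order between $\delta n$ and $n$ has density at least $1+\sigma$.*

*Then*

$$D(K)\ge(1-\delta)\,n\,\Bigl(\sigma-\frac{4K(1+\sigma)}{P}\Bigr).$$

**Proof.** We may suppose that the right side is positive. Let $\zeta$ have size $K$. For $j<k$, let $\beta_{jk}$ be the nearest integer vector to the perturbation of the term $x_j-x_k$, and put $\beta_{kj}=-\beta_{jk}$. Then $\|\beta_{jk}\|_\infty\le2K$. The rounding error has $l_p$ norm at most 1, so the term is active whenever $x_j-x_k=\beta_{jk}$.

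*Part 1* [We place the facilities on a torus.]

Form the lift with vertices $(j,g)$, $g\in(\mathbb Z/P\mathbb Z)^2$, in which $(j,g)$ and $(k,g')$ are adjacent when $j\neq k$ and $g-g'\equiv\beta_{jk}$. Choose a nonempty transversal with at least $1+\sigma$ edges per vertex and delete its fibres. Repeat until fewer than $\delta n$ fibres remain. The union $U$ of the chosen sets is a transversal with

$$|U|\ge(1-\delta)n,\qquad e(U)\ge(1+\sigma)|U|.$$

*Part 2* [We cut the torus open.]

Choose $g$ uniformly at random. For $(j,g_j)\in U$, let $x_j$ be the representative of $g_j+g$ in the box $\{0,\dots,P-1\}^2$. Place the other facilities anywhere.

An edge $jk$ of $U$ satisfies $x_j-x_k=\beta_{jk}$ unless $x_k+\beta_{jk}$ leaves the box, which has probability at most $4K/P$. For some $g$, therefore, at least $(1-4K/P)(1+\sigma)|U|$ terms among these $|U|$ facilities are active. A forest contains fewer than $|U|$ of them, and the bound follows. ▪

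## 5. Bundles of Walks

Fix a $Q$-lift of order $n$, with adjacency matrix $B$. It has $N=nQ$ vertices, each of degree $d=n-1$. An *$s$-walk* is a sequence $(v_0,\dots,v_s)$ in which consecutive vertices are adjacent. There are $Nd^s$ of them.

For $s\ge2$, two $s$-walks with the same first vertex and the same last vertex form a closed walk with $2s$ positions. We call them *compatible* if these positions lie in distinct fibres. In particular, no walk is compatible with itself. A *bundle* of length $s$ and width $\omega\ge2$ is a set of $\omega$ pairwise compatible $s$-walks. Its vertices form a transversal of size $\omega(s-1)+2$ that spans at least $\omega s$ edges.

We use Turán's theorem in the following form. If a reflexive symmetric relation on $X\ge1$ elements holds for $Y$ ordered pairs, then some set of at least $X^2/Y$ elements contains no two distinct related elements.

The first part of the following proof is a version for lifts of Janzer's conflict count [8], in the sharpened form used for rainbow cycles in [9,12].

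**Lemma 5.1.** *Let $s,\omega\ge2$, and let $W$ be a family of $s$-walks that contains no bundle of width $\omega$. If $\mu(o,z)$ is the number of its members from $o$ to $z$, then*

$$\sum_{o,z}\mu(o,z)^2\le2\omega s^2\,d\,\operatorname{tr}B^{2s-2}.$$

**Proof.**

*Part 1* [At most $2s^2d\operatorname{tr}B^{2s-2}$ closed $2s$-walks have two positions in one fibre.]

Let $\Pi_j$ be the coordinate projector onto fibre $j$. The number of closed $2s$-walks in which two specified positions, $i$ steps apart, share a fibre is

$$\Phi(i)=\sum_j\operatorname{tr}(\Pi_jB^i\Pi_jB^{2s-i}).$$

Clearly $\Phi(1)=\Phi(2s-1)=0$. Take an orthonormal eigenbasis $(\phi_u)$ of $B$, with eigenvalues $\lambda_u$. Then

$$\Phi(i)=\sum_{u,v}c_{uv}\lambda_u^i\lambda_v^{2s-i},\qquad c_{uv}=c_{vu}=\sum_j(\phi_u^T\Pi_j\phi_v)^2\ge0.$$

On $[2,2s-2]$, the function $i\mapsto|\lambda_u|^i|\lambda_v|^{2s-i}+|\lambda_v|^i|\lambda_u|^{2s-i}$ is convex and symmetric about $s$. Hence $\Phi(i)\le\Phi(2)$.

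Two vertices of one fibre have no common neighbour, so $\Pi_jB^2\Pi_j=d\,\Pi_j$. This gives $\Phi(2)=d\operatorname{tr}B^{2s-2}$. Finally, there are fewer than $2s^2$ pairs of positions.

*Part 2* [We apply Turán's theorem.]

Let $Y(o,z)$ count the incompatible ordered pairs in $W$ from $o$ to $z$. Since $W$ has no bundle of width $\omega$, we have $\mu(o,z)^2\le\omega Y(o,z)$. Summing and using Part 1 gives the result. ▪

When $W$ consists of all $s$-walks, the left side in Lemma 5.1 equals $\operatorname{tr}B^{2s}$. Also $\operatorname{tr}B^2=Nd$. So if the lift has no bundle of width $\omega$ and length at most $t$, induction gives

$$\operatorname{tr}B^{2s}\le(2\omega t^2)^{s-1}Nd^s,\qquad1\le s\le t. \tag{5.1}$$

This is enough when $Q$ grows faster than every power of $n$.

**Theorem 5.2.** *If $t,\omega\ge2$ are integers and $(d/(2\omega t^2))^t\ge N$, then the lift has density at least $1+(\omega-2)/(\omega t)$.*

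**Proof.** Since $d$ is an eigenvalue, $\operatorname{tr}B^{2t}\ge d^{2t}$, and so (5.1) fails for $s=t$. Thus there is a bundle of width $\omega$ and length at most $t$. It has at most $\omega t$ vertices, and $\omega-2$ more edges than vertices. ▪

## 6. Dense Transversals

Wide bundles have densities close to the numbers $s/(s-1)$. We now reach the values in between. Throughout this section we fix

$$\alpha>1,\qquad1<\rho<\frac{\alpha}{\alpha-1},\qquad a=\lfloor\alpha\rfloor,\qquad t=a+1.$$

In a lift of density less than $\rho$, bundles control the walks of length at most $a$. The following lemma gains one more step. It does so by attaching many bundles to the neighbourhood of one vertex, which is automatically a transversal.

**Lemma 6.1.** *For every $\xi>0$ there is a constant $C=C(\alpha,\rho,\xi)\ge1$ with the following property. If $n$ is large in terms of $\alpha,\rho,\xi$ and the lift has density less than $\rho$, then for each $1\le s\le t$ there is a family $G_s$ of $s$-walks such that*

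(1) *$|G_s|\ge(1-\xi)Nd^s$, and*

(2) *at most $C$ members of $G_s$ lead from any one vertex to any one vertex.*

**Proof.** The constants $C_1,C_2$ below depend only on $\alpha,\rho,\xi$. Since $\rho(a-1)<a$, we can fix $\omega\ge2$ with

$$\omega a\ge\rho\,(\omega(a-1)+2). \tag{6.1}$$

*Part 1* [Walks of length at most $a$.]

Because $\rho>1$, inequality (6.1) remains true when $a$ is decreased. So there is no bundle of width $\omega$ and length at most $a$. By (5.1),

$$\operatorname{tr}B^{2s}\le C_1Nd^s,\qquad1\le s\le a. \tag{6.2}$$

*Part 2* [Walks of length $t$.]

Divide the fibres into $h$ classes of at most $\lceil n/h\rceil$ fibres each, where the constant $h$ will be chosen below. Fix a vertex $o$ and a class $c$. Consider the bundles of length $t$ and width $\omega$ in which every walk has $v_0=o$ and has $v_1$ in class $c$. The *tail* of such a bundle is the set of its vertices in positions $2,\dots,t$. It has $\omega(a-1)+1$ elements.

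Take a maximal collection of these bundles whose tails avoid class $c$ and occupy pairwise disjoint sets of fibres. Suppose it has at least $\lceil n/h\rceil$ members, and keep exactly that many. Their tails, together with the neighbours of $o$ in class $c$, form a transversal. It has at most $\lceil n/h\rceil(\omega(a-1)+2)$ vertices and at least $\lceil n/h\rceil\omega a$ edges. By (6.1) this is impossible.

Let $S(o,c)$ consist of the fibres of class $c$ and the fibres met by the tails of the maximal collection. We have shown that

$$|S(o,c)|\le\lceil n/h\rceil(\omega(a-1)+2).$$

Let $W$ be the family of $t$-walks in which $v_2,\dots,v_t$ avoid $S(v_0,c)$, where $c$ is the class of $v_1$. A random step enters a given fibre with probability at most $1/d$. Hence $W$ omits at most a fraction $a\max|S(o,c)|/d$ of all $t$-walks. Fix $h$ so that this is at most $\xi/2$ for large $n$.

The family $W$ contains no bundle of width $h\omega$. Otherwise $\omega$ walks of that bundle would have $v_1$ in the same class, and they would extend a maximal collection. Lemma 5.1 and (6.2) now give

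$$\sum_{o,z}\mu(o,z)^2\le2h\omega t^2d\operatorname{tr}B^{2a}\le C_2Nd^t. \tag{6.3}$$

*Part 3* [We discard the pairs joined by many walks.]

Start from all $s$-walks if $s\le a$, and from $W$ if $s=t$. Discard the walks whose ends have $\mu(o,z)>C$. At most $C^{-1}\sum\mu(o,z)^2$ walks are lost. By (6.2) and (6.3), this is at most $\xi Nd^s/2$ for a suitable $C$. ▪

We next introduce a caterpillar $T$, which is a variant of the balanced trees of [1]. Put $s_i=\lfloor i(\alpha-1)\rfloor$ for $0\le i\le k$. The tree $T$ consists of a *spine*, the path $u_0,u_1,\dots,u_{s_k}$, and leaves $z_0,\dots,z_k$, with $z_i$ joined to $u_{s_i}$. It has $\nu=s_k+1$ spine vertices and $E=\nu+k$ edges. As $k\to\infty$, the ratio $E/(\nu+1)$ tends to $\alpha/(\alpha-1)$. Fix $k\ge1$ so that

$$E\ge\rho\,(\nu+1). \tag{6.4}$$

Suppose that $n$ is large and the lift has density less than $\rho$. Apply Lemma 6.1 with $\xi=1/(4(E+1)^2)$.

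A *copy* of $T$ is an adjacency-preserving map from $T$ to the lift. There are $Nd^E$ copies. A copy is *good* if it sends distinct vertices to distinct fibres and sends each directed path of length $s$, $1\le s\le t$, to a member of $G_s$.

In a uniformly random copy, each path becomes a uniformly random walk, and two given vertices share a fibre with probability at most $1/d$. There are fewer than $(E+1)^2$ directed paths. So for large $n$ at least half of the copies are good.

The next lemma shows that each prescribed leaf after the first costs a factor of order $d^\alpha$.

**Lemma 6.2.** *Let $I\subseteq\{0,\dots,k\}$ be nonempty. The number of good copies with prescribed images of the $z_i$, $i\in I$, is at most*

$$C^{|I|-1}\,d^{\,E-\alpha(|I|-1)}.$$

**Proof.** For nonempty $J\subseteq I$, let $T_J$ be the smallest subtree containing the $z_i$, $i\in J$.

*Part 1* [We join nearby leaves.]

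Divide $I$ into blocks of consecutive elements, starting from singletons. As long as two neighbouring blocks $J,J'$ have trees at distance at most $t$, merge them. The tree $T_{J\cup J'}$ is the union of $T_J$, $T_{J'}$ and a possibly empty connecting path. Once the images of the two trees are known, that path has at most $C$ possible images.

The process ends with blocks $J_1,\dots,J_g$, in increasing order. The images of their trees can be chosen in at most $C^{|I|-g}$ ways.

*Part 2* [We join the blocks.]

Neighbouring trees are now at distance at least $t+1\ge3$. The blocks are therefore attached to disjoint intervals of the spine.

Join them from left to right. The distance $\lambda$ from $T_{J_1\cup\dots\cup J_h}$ to $T_{J_{h+1}}$ is at least $t$. Indeed it equals the distance from $T_{J_h}$, except that it may be smaller by one when $T_{J_h}$ is a single leaf. The connecting path has at most $Cd^{\lambda-t}$ images, because its last $t$ steps form a member of $G_t$ with known ends.

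Each edge outside $T_I$ then contributes a factor of at most $d$. The number of good copies is thus at most $C^{|I|-1}d^{E-\chi}$, where

$$\chi=\sum_{h=1}^g e(T_{J_h})+t(g-1).$$

*Part 3* [We bound $\chi$.]

If a block $J$ has least element $i$ and greatest element $i'>i$, then

$$e(T_J)=s_{i'}-s_i+|J|\ge(\alpha-1)(i'-i)-1+|J|\ge\alpha(|J|-1).$$

The inequality $e(T_J)\ge\alpha(|J|-1)$ also holds for singletons. Since $t>\alpha$, we obtain $\chi\ge\alpha(|I|-g)+\alpha(g-1)=\alpha(|I|-1)$. ▪

We can now attach many disjoint spines to one small set of leaves.

**Theorem 6.3.** *For every $\alpha>1$ and $1<\rho<\alpha/(\alpha-1)$ there exist $c_0>0$ and $n_0$ such that every $Q$-lift of order $n\ge n_0$ with $Q\le c_0n^\alpha$ has density at least $\rho$.*

**Proof.** Suppose the density is less than $\rho$, and use the notation above.

*Part 1* [We choose the leaves at random.]

Mark each fibre independently with probability $\pi_0=1/(64\nu^2)$. In each marked fibre choose a uniformly random vertex, its *anchor*, and give it a uniformly random label from $\{0,\dots,k\}$. A given vertex is an anchor with a given label with probability

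$$q=\frac{\pi_0}{(k+1)Q}.$$

Call a good copy *present* if each $z_i$ goes to an anchor with label $i$ and the spine avoids the marked fibres. Let $X$ be the number of present copies, and put $\Lambda=Nd^Eq^{k+1}$. Then

$$\mathbb EX\ge\tfrac12(1-\pi_0)^\nu\Lambda\ge\Lambda/4. \tag{6.5}$$

*Part 2* [Few pairs of present copies clash.]

Two copies *clash* if their spines meet a common fibre. Let $Y$ be the number of clashing ordered pairs of present copies, including pairs of equal copies.

Suppose two good copies agree on exactly the leaves $z_i$, $i\in I$. Together they prescribe $2k+2-|I|$ different labeled anchors. These requirements are contradictory if two of them concern one fibre, and independent otherwise. So both copies are present with probability at most $q^{2k+2-|I|}$.

Fix the first copy and the set $I$, and count the good copies that clash with it.

- If $I$ is empty, there are at most $\nu^2Nd^E/n$, because each vertex of a random copy is uniformly distributed.
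- If $|I|=1$, there are at most $\nu^2d^{E-1}$. One leaf is fixed, which leaves $d^E$ copies, and each spine vertex enters a given fibre with probability at most $1/d$.
- If $|I|\ge2$, Lemma 6.2 applies.

Adding these contributions gives

$$\mathbb EY\le\Lambda^2\left[\frac{\nu^2}{n}+\frac1{Nq}\left(\frac{(k+1)\nu^2}{d}+\sum_{|I|\ge2}\Bigl(\frac{C}{qd^\alpha}\Bigr)^{|I|-1}\right)\right].$$

Here $Nq=\pi_0n/(k+1)$ and $qd^\alpha\ge2^{-\alpha}\pi_0/((k+1)c_0)$. The constants $k,\nu,\pi_0,C$ depend only on $\alpha$ and $\rho$. So for small $c_0$ and large $n$,

$$\mathbb EY\le2\nu^2\Lambda^2/n. \tag{6.6}$$

*Part 3* [We assemble the transversal.]

Let $Z$ be the largest number of present copies no two of which clash. Turán's theorem gives $X\le\sqrt{ZY}$. By the Cauchy–Schwarz inequality, (6.5) and (6.6),

$$\mathbb EZ\ge\frac{(\mathbb EX)^2}{\mathbb EY}\ge\frac{n}{32\nu^2}>\pi_0n.$$

In some outcome, therefore, $Z$ exceeds the number of anchors. The anchors and the $Z$ spines form a transversal with fewer than $Z(\nu+1)$ vertices.

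Each edge of one of these copies joins a vertex of its spine to another vertex of that spine or to an anchor. The copies thus have no edge in common, and the transversal spans at least $ZE$ edges. By (6.4) the density is at least $\rho$, a contradiction. ▪

## 7. The Least Degree of Degeneracy

The following theorem combines the two bounds.

**Theorem 7.1.** *Assume that*

(1) *$0<\eta<1/2$ is fixed and $K=K(n)\ge n^{1/2+\eta}$, and*

(2) *for each $n$ we are given an instance of P1, with unit weights and $1\le m\le n$, and a tolerance $\varepsilon>0$.*

*Put $\alpha=2\log K/\log n$. Then, as $n\to\infty$:*

(1) *If $\log\log K=o(\log n)$, then*
$$D(K)=(1+o(1))\,\frac{n}{\alpha-1},$$
*and the random perturbation of Theorem 3.1 satisfies $\Delta(\zeta)/D(K)\to1$ in probability.*

(2) *If $\log K\le n^{1/2-\eta}$, then $D(K)=\Theta(n/(\alpha-1))$, with constants depending only on $\eta$.*

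**Proof.** Theorem 3.1 supplies the upper bounds. Since $\Delta(\zeta)\ge D(K)$, the claim about random perturbations follows from it once the lower bound is known.

For the lower bounds we use Lemma 4.1 with $P=\lceil K\log^2K\rceil$ and $Q=P^2$. Then

$$4K/P=o(1/\alpha),\qquad\log Q=(1+o(1))\,\alpha\log n.$$

For conclusion (1), by passing to subsequences, it suffices to treat the cases $\alpha\to\alpha_0<\infty$ and $\alpha\to\infty$.

*Part 1* [The case $\alpha\to\alpha_0$.]

Here $\alpha_0\ge1+2\eta$. Fix $0<\delta<1$ and $0<\sigma<1/(\alpha_0-1)$. Choose $\alpha'>\alpha_0$ with $\sigma<1/(\alpha'-1)$. Since $Q=o((\delta n)^{\alpha'})$, Theorem 6.3 with parameters $\alpha'$ and $1+\sigma$ verifies assumption (2) of Lemma 4.1 for large $n$. Thus $\liminf D(K)/n\ge(1-\delta)\sigma$. Now let $\delta\to0$ and $\sigma\to1/(\alpha_0-1)$.

*Part 2* [The case $\alpha\to\infty$.]

Fix $0<\delta<1$ and an integer $\omega\ge3$. Put $t=\lceil(1+\delta)\alpha\rceil$. The hypothesis on $K$ gives $t=n^{o(1)}$. For large $n$, therefore,

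$$t\log\frac{\delta n-1}{2\omega t^2}\ge(1+\delta-o(1))\,\alpha\log n\ge\log(nQ).$$

By Theorem 5.2 we may take $\sigma=(\omega-2)/(\omega t)$ in Lemma 4.1. Hence

$$\liminf\frac{\alpha D(K)}{n}\ge\frac{1-\delta}{1+\delta}\Bigl(1-\frac2\omega\Bigr).$$

Now let $\delta\to0$ and $\omega\to\infty$.

*Part 3* [Conclusion (2).]

Take $\delta=1/2$, $\omega=4$ and $t=\lceil(\alpha+3)/\eta\rceil$. For large $n$ we have $t\le n^{1/2-\eta}$, so that $(n/2-1)/(8t^2)\ge n^\eta$. We also have $nQ\le n^{\alpha+3}$. Theorem 5.2 therefore allows $\sigma=1/(2t)$. Finally $t=O(\alpha-1)$, because $\alpha-1\ge2\eta$. ▪

Two consequences bear directly on the method of [3].

The first concerns the size of its perturbations. With unit weights, and with the spacing in [3, Theorem 7.1] set by $\varepsilon$ rather than by the minimum step length, one application of that scheme moves each $b_l$ by at most $(2|M|+1)\varepsilon=O(n^2)\varepsilon$. Every perturbation of this size leaves a point with at least $(1/3-o(1))n$ dependent terms. After $n^c$ applications at a fixed tolerance, with $c$ constant, some point still has at least $(1-o(1))n/(2c+3)$.

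The second concerns minimizers. The lower bounds use only the terms between new facilities. Suppose the perturbation of these terms is fixed in advance, and let $\bar x$ be the point constructed in Lemma 4.1. Replace the second sum in P1 by $n\sum_j\|x_j-\bar x_j\|_p$. A displacement $(h_j)$ from $\bar x$ raises this sum by $n\sum_j\|h_j\|_p$ and lowers the first sum by at most $(n-1)\sum_j\|h_j\|_p$. So the highly degenerate point $\bar x$ is the unique minimizer of a perturbed location problem.

The combinatorial result also has a sharp form of its own.

**Corollary 7.2.** *Let $\alpha>1$ be fixed and $Q=n^{\alpha+o(1)}$. Every $Q$-lift of order $n$ has a transversal spanning at least $(\alpha/(\alpha-1)-o(1))\,n$ edges. The constant cannot be increased.*

**Proof.** The first claim follows from Theorem 6.3, applied with exponents decreasing to $\alpha$, and the greedy selection in Part 1 of Lemma 4.1.

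For the second, identify each fibre with $\mathbb Z/Q\mathbb Z$ and let the matchings be independent uniform translations. A transversal with at least $n+k$ edges yields a forest and $k$ other edges whose translations are determined by those of the forest. The probability of this is at most $(6n)^n(6n^2/(kQ))^k$. It tends to zero for $k=\lceil(1+\delta)n/(\alpha-1)\rceil$ and any fixed $\delta>0$. ▪

Lifts are the constraint systems known as unique games; see [7]. Corollary 7.2 thus determines asymptotically how many constraints can always be satisfied in a unique game on the complete graph with $n^\alpha$ labels.

## 8. Complete Removal of Degeneracy

It remains to ask when $D(K)$ vanishes. Both halves of the answer come from Kane, Lovett and Rao. We use their Theorem 1.4: if the edges of the complete bipartite graph with $h$ vertices on each side are labeled in an abelian group $\Gamma$, and no simple cycle has alternating sum zero, then $|\Gamma|\ge2^{h/2-2}$ [11]. The construction below adapts their recursive binary labeling to integers and complete graphs.

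**Theorem 8.1.** *For problem P1:*

(1) *$D(K)\ge\lfloor n/(9\log_2K)\rfloor$ whenever $K$ exceeds an absolute constant, and*

(2) *$D(2^{17n})=0$ for $n\ge3$.*

**Proof.**

*Part 1* [The lower bound.]

Put $h=\lfloor4.5\log_2K\rfloor$ and $P=\lfloor4hK\rfloor+1$. For large $K$ we have $P^2<2^{h/2-2}$. By the quoted theorem, any $2h$ new facilities contain a cycle around which the vectors $\beta_{jk}$ of Lemma 4.1 sum to zero modulo $P$.

The sum has $l_\infty$ norm at most $4hK<P$, so it is zero. All terms of the cycle can therefore be made active together. Apply this to $\lfloor n/(2h)\rfloor$ disjoint groups of facilities.

*Part 2* [We construct integer labels with no zero cycle.]

Number all $n+m$ facilities by distinct integers in $[0,2^r)$, where $2^r\le4n$. For $1\le i\le r$, let $\delta_i(u)$ be the binary digit of $u$ of weight $2^{i-1}$, and let $[u]_i=\lfloor u/2^i\rfloor$. For $0\le i\le r$ put $o_i=2^{r+2}-2^{i+2}$. Define

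$$\kappa_i(u,v)=o_i+(u\bmod2^i)+\begin{cases}2^i&\text{if }[u]_i>[v]_i,\\0&\text{otherwise,}\end{cases}$$

$$\gamma(u,v)=\sum_{i=1}^r\Bigl(\delta_i(v)\,2^{\kappa_i(u,v)}-\delta_i(u)\,2^{\kappa_i(v,u)}\Bigr).$$

Then $o_i\le\kappa_i<o_{i-1}$, the function $\gamma$ is antisymmetric, and $|\gamma|<2^{16n}$.

Let $(u_j)$ be a cycle on at least three distinct facilities. Let $i$ be the largest level at which $\delta_i(u_{j-1})\ne\delta_i(u_{j+1})$ for some $j$. At each level $i'\ge i$ we have $[u_{j-1}]_{i'}=[u_{j+1}]_{i'}$ for all $j$. The contribution of that level to $\sum_j\gamma(u_j,u_{j+1})$ is therefore

$$\sum_j\bigl(\delta_{i'}(u_{j+1})-\delta_{i'}(u_{j-1})\bigr)\,2^{\kappa_{i'}(u_j,u_{j+1})}.$$

This vanishes for $i'>i$.

At level $i$, the numbers $[u_j]_i$ are constant or alternate between two values, so the exponents are distinct. The contribution is a nonempty signed sum of distinct powers of two below $2^{o_{i-1}}$, and it is not divisible by $2^{o_{i-1}}$. The contribution of every lower level is divisible by $2^{o_{i-1}}$. Hence the cycle sum is nonzero.

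*Part 3* [We construct the perturbation.]

Choose numbers $\psi_v\in[0,2n(n+1)]$, one existing facility at a time, so that the second coordinates of the points $y_v+(0,\psi_v)$ differ pairwise by more than $n+1$. This is possible because each earlier choice excludes an interval of length $2(n+1)$. Put $\psi_v=0$ for new facilities.

Perturb the term $x_u-x_v$ or $x_u-y_v$ by $((n+2)\gamma(u,v),\,\psi_v)$. For $n\ge3$ this perturbation has size at most $2^{17n}$.

An active cycle has at most $n+1$ terms. The signed sum of its perturbed constants therefore has $l_\infty$ norm at most $n+1$. If the cycle passes through the ground vertex using two different existing facilities, the second coordinate violates this bound. Otherwise it is a cycle on at least three distinct facilities, and by Part 2 the first coordinate is a nonzero multiple of $n+2$. So no active cycle exists at any point. ▪

Conclusion (2) shows that (1.1) needs some upper limit on $K$, since at $K=2^{17n}$ the formula would predict order $\log n$ dependent terms. For $\log K$ between $n^{1/2-\eta}$ and a small multiple of $n$, the bounds of Theorems 3.1 and 8.1 differ by a factor $O(\log n)$. We have not closed that gap.
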